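# THE HIGHER-ORDER POWER METHOD IN ANY DIMENSION: ITERATION BOUNDS FROM THE INITIAL FIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the number of sweeps in which the higher-order power method, applied to a real tensor of order $k\ge3$, moves by $\epsilon$ or more. Suppose the initial value of the criterion is at least $1/\kappa$ times the Frobenius norm of the tensor, and set $r=\lfloor\frac{2(k-1)}{k}(\kappa^2-1)\rfloor$. The number of such sweeps is $O(\epsilon^{-1}\log^{r-1}(1/\epsilon))$, or $O(\log(1/\epsilon))$ if $r=0$, against the usual $O(\epsilon^{-2})$. The constant depends only on $k$ and $\kappa$, and the iterates converge to a stationary point even in infinite dimensions. When $r\ge2$ and $\kappa$ is not a jump point of $r$, the bound is optimal to within one logarithm. At the price of a larger $r$, we admit noise of spectral norm below $1/(k-1)$ times the initial value, and this threshold cannot be raised. The upper bounds extend to the symmetric algorithm under a curvature condition weaker than convexity.

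## 1. PROBLEM STRUCTURE

Let $\mathcal T$ be a real tensor of order $k\ge3$, each index ranging over a finite or countable set. It defines the multilinear form

$$f(u)=\sum_{i_1,\dots,i_k}\mathcal T_{i_1,\dots,i_k}u^{(1)}_{i_1}\cdots u^{(k)}_{i_k},\qquad u=(u^{(1)},\dots,u^{(k)}).$$

Let $M$ be the set of tuples of unit vectors, with distances measured in the $\ell_2$ norm of the whole tuple. The spectral norm $\|\mathcal T\|=\sup_M|f|$ is assumed finite. It never exceeds the Frobenius norm $\|\mathcal T\|_F$. Best rank-one approximation amounts to maximizing $f$ on $M$ [1], [2].

Write $\nabla_jf(u)$ for the contraction of $\mathcal T$ with every factor but the $j$th. The gradient of $f$ on $M$ is the residual

$$R(u)=\big(\nabla_jf(u)-f(u)u^{(j)}\big)_{j=1}^k,$$

and $u$ is stationary when $R(u)=0$. One sweep of the higher-order power method [1] performs, in turn,

$$u^{(j)}\leftarrow\nabla_jf(u)/\|\nabla_jf(u)\|,\qquad j=1,\dots,k.\tag{1}$$

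Let $u(n)$ be the result of $n$ sweeps and $\delta_n=\|u(n+1)-u(n)\|$. We assume $\lambda_0=f(u(0))>0$, as any well-defined update makes $f$ positive.

**Problem 1** *Bound the number $N(\epsilon)$ of indices $n$ with $\delta_n\ge\epsilon$, uniformly in the tensor and its dimensions.*

Regalia and Kofidis [2, Theorem 2] showed that $f(u(n))$ increases to a limit. In finite dimensions, convergence of the iterates was proved for generic tensors by Wang and Chu [3] and for all tensors by Uschmajew [4]. Hu and Li [5] added an eventual sublinear rate, with a dimension-dependent exponent, and a linear rate for almost all tensors. These rates have constants that depend on the tensor, as does the $o(1/n)$ gradient rate of [6] on its objective function. Fast uniform rates are known under structural assumptions such as near-orthogonal decomposability [7]. Without these, the best uniform bound we know of is $N(\epsilon)=O(\epsilon^{-2})$, which follows from monotonicity.

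We measure the initial fit by numbers $\kappa$ and $\omega$ such that

$$\mathcal T=\mathcal S+\mathcal W,\qquad\|\mathcal S\|_F\le\kappa\lambda_0,\qquad\|\mathcal W\|\le\omega\lambda_0.\tag{2}$$

Every tensor of finite Frobenius norm satisfies (2) with $\omega=0$ and $\kappa=\|\mathcal T\|_F/\lambda_0$. The term $\mathcal W$ allows for noise of large, or infinite, Frobenius norm.

**Theorem 1** *Assume (2) with $\omega<1/(k-1)$, and let*

$$r=\left\lfloor\frac{2(k-1)}{k}\cdot\frac{\kappa^2-(1-\omega)^2}{(1-(k-1)\omega)^2}\right\rfloor.$$

*Then $\sum_n\delta_n<\infty$, and $u(n)$ converges in norm to a stationary point. For $0<\epsilon\le1/2$,*

$$N(\epsilon)\le\begin{cases}C\log(1/\epsilon),&r=0,\\ C\epsilon^{-1}\log^{r-1}(1/\epsilon),&r\ge1,\end{cases}\tag{3}$$

*where $C$ depends only on $k,\kappa,\omega$. The same bound holds for the number of $n$ with $\|R(u(n))\|\ge\epsilon\lambda_0$.*

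**Example 1.** Take $k=3$ and $\omega=0$. If the initial approximant captures a fixed fraction $\lambda_0^2/\|\mathcal T\|_F^2>2/5$ of the energy, then $N(\epsilon)=O(1/\epsilon)$ uniformly in the dimensions. Above $4/7$ the bound is $O(\log(1/\epsilon))$. The latter threshold agrees with the critical radius of the rank-one manifold found in [8]. ◇

*Remark:* The theorem concerns stationarity. It does not assert that the limit is a local maximum, nor does it bound the distance to the limit.

The proof shows that the values taken by $f$ at nearly stationary points form a set of small measure, which a monotone iteration must cross quickly. Scale so that $\lambda_0=1$. Below, $c$ and $C$ denote positive constants depending only on $k,\kappa,\omega$.

Whenever $f(u(0))\ge1$ and $\|\mathcal T\|\le C$, we have the familiar inequalities (cf. [4])

$$f(u(n+1))-f(u(n))\ge c\,\delta_n^2,\qquad\|R(u(n))\|\le C\delta_n.\tag{4}$$

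Indeed, replacing a factor $v$ by $v_+=\nabla_jf/\|\nabla_jf\|$ increases $f$ by $\frac12\|\nabla_jf\|\,\|v_+-v\|^2$, and $\|\nabla_jf\|\ge f\ge1$. Just after this update, the $j$th component of $R$ vanishes, at a point within $\delta_n$ of $u(n)$. Since $R$ is $C$-Lipschitz on $M$, the second inequality follows.

Define

$$Z(s)=\{u\in M:\ f(u)\ge1,\ \|R(u)\|\le s\}.$$

We need three properties. The first replaces compactness.

**Property 1** *For each $\alpha>0$ there are $\tau>0$ and $J<\infty$, depending only on $\alpha,k,\kappa,\omega$, such that $Z(\tau)$ is a union of at most $J$ sets of diameter at most $\alpha$.*

Let $\Pi_j$ project onto the left singular vectors of the $j$th unfolding of $\mathcal S$ whose singular values exceed $\tau$. Its rank is at most $\kappa^2/\tau^2$. With $f_{\mathcal W}$ the form of $\mathcal W$, every $u\in Z(\tau)$ satisfies

$$\big\|(I-\Pi_j)\big(f(u)u^{(j)}-\nabla_jf_{\mathcal W}(u)\big)\big\|\le2\tau.$$

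Split $Z(\tau)$ into classes within which $f(u)$ and each $\Pi_ju^{(j)}$ vary by at most $\tau$. The number of classes needed depends only on $\tau,k,\kappa,\omega$.

For $u,v$ in one class, put $\Delta=\max_j\|u^{(j)}-v^{(j)}\|$. Comparing the two displayed inequalities and using $f\ge1$ gives

$$\|(I-\Pi_j)(u^{(j)}-v^{(j)})\|\le5\tau+(k-1)\omega\Delta.$$

Hence $\Delta\le6\tau/(1-(k-1)\omega)$, and it suffices to take $\tau$ small. ◇

The second property is a Lyapunov–Schmidt reduction, as used by Simon [9]. What matters here is the number of variables left and the uniformity of the constants.

**Property 2** *There are $\rho\in(0,1/8]$ and $s_0>0$, depending only on $k,\kappa,\omega$, for which the following holds. For each $v\in Z(s_0)$ there are an integer $q\le r$ and a holomorphic function $g$ on $\{x\in\mathbb C^q:\|x\|<\rho\}$, real at real points, with $|g|\le C$. To each $u\in M$ with $\|u-v\|\le\rho/8$ corresponds an $x\in\mathbb R^q$ with $\|x\|\le2\|u-v\|$ and*

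$$|f(u)-g(x)|\le C\|R(u)\|^2,\qquad\|\nabla g(x)\|\le C\|R(u)\|.\tag{5}$$

Use the chart $u^{(j)}=(v^{(j)}+\xi_j)/\|v^{(j)}+\xi_j\|$ with $\xi_j\perp v^{(j)}$. The criterion becomes

$$F(\xi)=f(v+\xi)\prod_j(1+\xi_j^t\xi_j)^{-1/2}.$$

This is holomorphic and bounded by $C$ on the complex ball $\|\xi\|<1/2$. By Cauchy's estimates, its first three derivatives are bounded by $C$ for $\|\xi\|\le1/4$. With $\lambda=f(v)\ge1$,

$$\nabla F(0)=R(v),\qquad\nabla^2F(0)=B-\lambda I.$$

The diagonal blocks of $B$ vanish. Its $(i,j)$ block is the contraction of $\mathcal T$ with the other $k-2$ factors of $v$, restricted to the tangent spaces.

Split $B=B_{\mathcal S}+B_{\mathcal W}$ according to (2). Then $\|B_{\mathcal W}\|\le(k-1)\omega$. In orthonormal bases beginning with the $v^{(j)}$, the blocks of $B_{\mathcal S}$ with $i<j$ consist of disjoint sets of entries of $\mathcal S$. They omit the leading entry, which is at least $1-\omega$. Thus

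$$\|B_{\mathcal S}\|_F^2\le2\big(\kappa^2-(1-\omega)^2\big).$$

Take $0<\gamma<1-(k-1)\omega$. Let $\Pi$ project onto any $q$-dimensional subspace of the spectral subspace of $B$ for $(1-\gamma,\infty)$. The block-diagonal part of $\Pi$ has trace $q$ and rank at most $kq$, so its squared Frobenius norm is at least $q/k$. That of the off-diagonal part is therefore at most $q(k-1)/k$, whence

$$q\big(1-\gamma-(k-1)\omega\big)\le\operatorname{tr}(\Pi B_{\mathcal S})\le\Big[\frac{2q(k-1)}k\big(\kappa^2-(1-\omega)^2\big)\Big]^{1/2}.$$

Fix $\gamma=\gamma(k,\kappa,\omega)$ so small that this forces $q<r+1$. The spectral subspace then has dimension at most $r$. Write $\xi=(x,y)$, with $x$ in this subspace and $y$ in its orthogonal complement.

The restriction $D$ of $\lambda I-B$ to the complement has $\|D^{-1}\|\le1/\gamma$. The map

$$\Phi(x,y)=y+D^{-1}\nabla_yF(x,y)$$

has zero derivative at the origin. Choose $\rho\le1/8$ so that its derivative has norm at most $1/4$ for complex $\|x\|,\|y\|\le\rho$, and put $s_0=\gamma\rho/4$. Then $\|\Phi\|\le(1+\sqrt2)\rho/4<\rho$ there.

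Consequently $\Phi(x,\cdot)$ has a unique fixed point $y(x)$. As a uniform limit of iterates, $y(x)$ is holomorphic, and it is real for real $x$. Set $g(x)=F(x,y(x))$, so that $\nabla g(x)=\nabla_xF(x,y(x))$.

A point $u$ as in the statement has coordinates with $\|(x,y)\|\le2\|u-v\|$. The chart is 1-Lipschitz, so $\|\nabla F(x,y)\|\le\|R(u)\|$, and

$$\|y-y(x)\|\le\tfrac43\|y-\Phi(x,y)\|\le C\|R(u)\|.$$

Since $\nabla_yF(x,y(x))=0$, Taylor's formula gives (5). ◇

The third property is a form of Yomdin's quantitative Sard theorem [10]. The method of comparison with a curve, which yields the order $d^{q-1}$, is due to D'Acunto and Kurdyka [11]. We include a proof, writing $|\cdot|$ for outer Lebesgue measure.

**Property 3** *Let $P$ be a real polynomial of degree at most $d$ on $\mathbb R^q$, with $d,q\ge1$. For $s>0$, let $A=\{x:\|x\|\le1,\ \|\nabla P(x)\|\le s\}$. Then $P(A)$ is a union of at most $(2d+2)^q$ intervals, and $|P(A)|\le24q^2(3d)^{q-1}s$.*

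By Milnor [12], a subset of $\mathbb R^q$ defined by weak polynomial inequalities whose degrees sum to $d'$ has at most $\frac12(2+d')(1+d')^{q-1}$ components. This gives the first claim.

For the second, set $G(x)=x+\nabla(\|\nabla P\|^2)/(2s^2)$. By Sard's theorem, the map $(x,\mu)\mapsto G(x)-\mu\nabla P(x)$ has a regular value $a$ with $\|a\|\le1$. Its fiber over $a$ is a smooth curve. Let $\Gamma$ be the part of this curve where $\|x\|<4$ and $0<\|\nabla P\|<3s$.

Given a regular value $t\in P(A)$ of $P$, minimize $\|\nabla P\|^2/s^2+\|x-a\|^2$ over $P^{-1}(t)$. The minimum is attained and is at most 5, so the Lagrange condition gives a point of $\Gamma$ at which $P=t$. Critical values have measure zero, and hence

$$|P(A)|\le\int_\Gamma|dP|\le3s\sum_{i=1}^q\int_{-4}^4\#\big(\Gamma\cap\{x_i=b\}\big)\,db.$$

For almost every $b$ these intersections are transverse. At those with $\partial_lP\ne0$, eliminating $\mu$ leaves nondegenerate solutions of

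$$(G_j-a_j)\partial_lP=(G_l-a_l)\partial_jP,\qquad j\ne l.$$

These are $q-1$ equations of degree at most $3d$ in $q-1$ unknowns. Bézout's inequality allows at most $(3d)^{q-1}$ such solutions for each $l$, proving the claim. ◇

We return to Theorem 1. With $\ell(s)=\log(2+1/s)$, we claim that for all $s>0$,

$$|f(Z(s))|\le\begin{cases}Cs^2,&r=0,\\Cs\,\ell(s)^{r-1},&r\ge1.\end{cases}\tag{6}$$

Since $f$ is bounded, only small $s$ need be considered. Apply Property 1 with $\alpha=\rho/8$. In each class meeting $Z(s)$, apply Property 2 at a point of $Z(s)$. If $q=0$, then $g$ is constant and the class contributes at most $Cs^2$.

Otherwise, let $P$ be the Taylor polynomial of $g$ of degree $d=\lceil2\log_2(1/s)\rceil$. Cauchy's estimates give $|g-P|+\|\nabla g-\nabla P\|\le Cs^2$ for $\|x\|\le\rho/4$. By (5), the values contributed by the class lie within $Cs^2$ of

$$P\big(\{\|x\|\le1,\ \|\nabla P\|\le Cs\}\big).$$

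Property 3 bounds their measure by $C(d^{q-1}s+d^qs^2)\le Cd^{r-1}s$. Summing over the classes gives (6).

Now join $u(n)$ to $u(n+1)$ by shortest great-circle arcs in each factor. This path stays within $\delta_n$ of $u(n)$, so $\|R\|\le C\delta_n$ along it. The intermediate value theorem gives

$$[f(u(n)),f(u(n+1))]\subset f(Z(C\delta_n)).$$

These intervals have disjoint interiors, so (4) yields

$$\sum_{n:\ \delta_n\le s}\delta_n^2\le C\,|f(Z(Cs))|.$$

The number of $n$ with $s/2\le\delta_n<s$ is thus at most $Cs^{-1}\ell(s)^{r-1}$, or at most $C$ when $r=0$. Summing over $s=2\epsilon,4\epsilon,\dots$ and using $\delta_n\le2\sqrt k$ proves (3). The residual bound follows from (4).

It remains to prove convergence. By (4), $R(u(n))\to0$. Property 1 then shows that the sequence is totally bounded. It has a cluster point $v$, which is stationary and satisfies $f(v)=\lim f(u(n))$.

Apply Property 2 at $v$, noting that $g(0)=f(v)$. The Łojasiewicz inequality (see [13]) gives $|g(x)-g(0)|^\theta\le K\|\nabla g(x)\|$ near $0$, for some $K$ and some $\theta\in[1/2,1)$. By (5), $|f(u)-f(v)|^\theta\le K'\|R(u)\|$ near $v$.

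We conclude as in [13]. Put $e_n=f(v)-f(u(n))$. If some $e_n$ vanishes, the sequence is constant thereafter. Otherwise, concavity and (4) give

$$\delta_n\le K''\big(e_n^{1-\theta}-e_{n+1}^{1-\theta}\big)$$

whenever $u(n)$ lies in a fixed ball about $v$. Sum this from an index at which $\|u(n)-v\|+K''e_n^{1-\theta}$ is less than the radius. The sequence never leaves the ball and has finite length, so it converges to $v$. ◇

## 2. SYMMETRIC TENSOR CASE

For symmetric $\mathcal T$, write $f(w)=f(w,\dots,w)$. The symmetric algorithm updates a single unit vector:

$$u(n+1)=\nabla f(u(n))/\|\nabla f(u(n))\|.\tag{7}$$

Regalia and Kofidis [2, Theorem 3], [14] proved its monotonicity for even $k$ and convex $f$. Kolda and Mayo [15] enforce convexity by a shift, and convergence of the iterates for sufficiently large shifts is proved in [16]. We keep the unshifted algorithm and allow some negative curvature.

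Set $h=f^{1/k}$ wherever $f>0$. Consider the condition

$$h(w)\,v^t\nabla^2h(w)v\ge-\vartheta\big(h(w)^2+(v^t\nabla h(w))^2\big)\tag{8}$$

for all orthonormal pairs $w,v$ with $f(w)\ge\lambda_0$. If $k$ is even and $f$ is convex, then $h$ is the gauge of the convex set $\{f\le1\}$, and (8) holds with $\vartheta=0$. The concave case reduces to this one on replacing $\mathcal T$ by $-\mathcal T$.

**Theorem 2** *Let $\mathcal T$ be symmetric, of even or odd order, with $\lambda_0>0$. Assume (2) with $\omega<1/(k-1)$ and (8) with $0\le\vartheta<1$. Then the conclusions of Theorem 1 hold for (7), with $C$ depending also on $\vartheta$.*

The proof of Theorem 1 used the algorithm only through (4). It therefore suffices to verify (4) for the tuples $(u(n),\dots,u(n))$. We use the classical comparison argument for trigonometrically convex functions.

Let $u$ be a nonstationary iterate with $f(u)\ge\lambda_0=1$, and let $v$ be the unit vector along the tangential part of $\nabla f(u)$. Put

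$$w(t)=u\cos t+v\sin t,\qquad\eta(t)=h(w(t)),\qquad\psi=\arctan(\eta'/\eta).$$

By Euler's identity, the next iterate is $w(t_0)$ with $t_0=\psi(0)\in(0,\pi/2)$, and $\eta''=(w')^t\nabla^2h(w)w'-\eta$. As long as $\eta\ge\eta(0)$, condition (8) gives

$$\psi'=\frac{\eta\eta''-(\eta')^2}{\eta^2+(\eta')^2}\ge-1-\vartheta.$$

Consequently, for such $t\le t_0$,

$$\log\frac{\eta(t)}{\eta(0)}=\int_0^t\tan\psi\ \ge\ \frac1{1+\vartheta}\int_{|t_0-(1+\vartheta)t|}^{t_0}\tan s\,ds.$$

The right side is positive on $(0,t_0]$. As $\eta'(0)>0$, there is no first return of $\eta$ to $\eta(0)$ in this interval, so the inequality holds up to $t_0$. There its right side is at least $(1-\vartheta)t_0^2/2$.

The step $\delta=\|w(t_0)-u\|$ satisfies $\sin t_0\le\delta\le t_0$. Hence $f$ increases by at least $k(1-\vartheta)\delta^2/2$. Each component of $R(u,\dots,u)$ has norm at most $\|\mathcal T\|\sin t_0\le C\delta$. This proves (4). ◇

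**Example 2.** For $0\le a\le1$, let

$$f(w)=(1+a)(w_1^4+w_2^4)+(2-6a)w_1^2w_2^2,$$

which equals $1+a\cos4t$ on the unit circle. It is not convex when $a>1/3$. With $g=\sqrt{1+a\cos4t}$, the inequality $\psi'>-2$ is equivalent to $g''+4g>0$. Since $g''+4g=4(1-a^2)/g^3$, Theorem 2 applies for every $a<1$. At $a=1$, condition (8) holds with $\vartheta=1$, and (7) maps $t$ to $-t$ for $|t|<\pi/4$. The iteration cycles, so the restriction $\vartheta<1$ is sharp. ◇

## 3. INITIALIZATION AND THE WORST CASE

When $\omega=0$, the initialization enters (3) only through $\|\mathcal T\|_F/\lambda_0$. Any guaranteed initial value, such as the one in [2, §3] for sign-semidefinite fourth-order tensors, now yields an iteration bound.

In general, a standard search (cf. [17]) secures any $\kappa>\|\mathcal T\|_F/\|\mathcal T\|$. In each unfolding, retain the at most $\tau^{-2}$ left singular vectors with singular values above $\tau\|\mathcal T\|_F$, and take a $\tau$-net in the unit sphere of their span. Projecting a factor costs at most $\tau\|\mathcal T\|_F$, as does rounding it to the net. Among a number of candidates depending only on $k$ and $\tau$, one therefore has $f\ge\|\mathcal T\|-2k\tau\|\mathcal T\|_F$.

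We now show that the dependence on the initial fit is real.

**Theorem 3** *Let $k\ge3$ and $q\ge2$ be integers. Suppose that either*

*(a) $\omega=0$ and $\kappa^2>1+\dfrac{kq}{2(k-1)}$, or*

*(b) $\omega>\dfrac1{k-1}$ and $\kappa>\dfrac{k}{k-1}$.*

*Then there is $c>0$ such that, for every sufficiently small $\epsilon$, some finite-dimensional tensor and initial point satisfy (2), and iteration (1) has*

$$\delta_n\ge\epsilon\quad\text{for all }n<c\,\epsilon^{-1}\log^{q-2}(1/\epsilon).$$

In case (a) we may take $q=r$, provided $r\ge2$ and $\frac{2(k-1)}k(\kappa^2-1)$ is not an integer. The optimal power of the logarithm then lies between $r-2$ and $r-1$; we do not close this gap. In case (b), $q$ is arbitrary, so no fixed power suffices above the noise threshold of Theorem 1.

The proof builds a sphere of local maxima and perturbs it into a long, gently rising ridge. The ridge is a chain of Chebyshev polynomials, as in Nesterov's Chebyshev–Rosenbrock function [18] (see also [11]). The task is to encode a chain of high degree in a tensor of fixed order and bounded norm.

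Let $d$ be a large power of two. Constants $c,C$ may now depend on $q$, but never on $d$. The letter $\Lambda$ denotes any bound of the form $e^{Cd}$. Every factor lies in

$$H=\bigoplus_{j\in\{0,1,2,4,\dots,d\}}\operatorname{Sym}^j(\mathbb R^q),$$

where $\operatorname{Sym}^j$ is the space of symmetric tensors of order $j$ with the Frobenius norm. We write $w_j$ for the components of $w\in H$. The orthogonal group $O(q)$ acts isometrically on $H$.

*Step 1: a sphere of maxima.* For $b$ slightly above $1/(k-1)$, let $f_0$ be the symmetric multilinear form whose polynomial is

$$\text{(a)}\quad w_0^k+b\tbinom k2w_0^{k-2}\|w_1\|^2,\qquad\text{(b)}\quad(1+b)w_0^k-b\operatorname{Re}(w_0+\mathrm i\|w_1\|)^k.$$

In (a), the squared Frobenius norm is $1+b^2\binom k2q$. In (b), the first term has Frobenius norm $1+b$. The second has spectral norm $b$, by Banach's theorem [19] that the spectral norm of a symmetric tensor is the maximum modulus of its polynomial on the unit sphere. For $b$ near $1/(k-1)$, we thus have a decomposition with $\|\mathcal S\|_F<\kappa$ and $\|\mathcal W\|\le\omega$.

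At $w=(\cos t,z\sin t,0,\dots,0)$, with $z\in\mathbb R^q$ a unit vector, the polynomial is an even function

$$\varphi(t)=1+\tfrac k2\big((k-1)b-1\big)t^2-a_bt^4+O(t^6).$$

At $b=1/(k-1)$, the coefficient $a_b$ is $k(k-2)/8$ in (a) and $k^2(k-2)/24$ in (b). Both are positive. By the implicit function theorem in $t^2$, for slightly larger $b$ there is a nondegenerate local maximum at a small $t_0>0$, with $\varphi(t_0)>1$.

The corresponding tuples $V(z)=(w,\dots,w)$ are stationary for $f_0$. All off-diagonal blocks of the Hessian there equal one symmetric operator $B_0$, so the Hessian splits into two parts.

- On tangent tuples with equal components it acts as $(k-1)B_0-\varphi(t_0)I$, which is $1/k$ times the spherical Hessian of the polynomial. Its eigenvalues are $\varphi''(t_0)/k$, zero in the $q-1$ directions that move $z$, and $-\varphi(t_0)$ on the components $j\ge2$.
- On tangent tuples with zero sum it acts as $-B_0-\varphi(t_0)I$. This is at most $-I/2$ for small $t_0$, because $B_0$ is positive semidefinite at $t=0$.

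Fix such a $b$. The Hessian is then at most $-cI$ on the orthogonal complement of its $(q-1)$-dimensional kernel.

*Step 2: generating high powers of $z$.* Put $f_1=f_0+\mu E$, where

$$E(u)=\sum_{j=1,2,4,\dots,d/2}j^{-q}\sum_{(i,i',i'')}\big\langle u^{(i)}_{2j},\,u^{(i')}_j\otimes u^{(i'')}_j\big\rangle\prod_{l>3}u_0^{(l)}$$

and the inner sum runs over the cyclic permutations of $(1,2,3)$. Each inner term has squared Frobenius norm $\dim\operatorname{Sym}^{2j}(\mathbb R^q)\le(3j)^q$, so $\|E\|_F\le C$. The constant $\mu>0$ will be small and independent of $d$. Note that $f_1$ is $O(q)$-invariant.

Consider the points of $M$ of the form $u_j^{(i)}=\alpha_j^{(i)}z^{\otimes j}$. On them, $f_1$ depends only on $\alpha$. The $j$th component of each contraction $\nabla_if_1$ is again a multiple of $z^{\otimes j}$. A stationary point within this family, for fixed $z$, is therefore stationary on $M$.

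By Step 1, $V(z)$ is a uniformly nondegenerate maximum of $f_0$ within this family. Maximize $f_1$ over the members in a ball of small fixed radius about $V(z)$. Any maximizer is within $C\sqrt\mu$ of $V(z)$. For small $\mu$ it is thus interior, with $\alpha_0^{(i)},\alpha_1^{(i)}\ge c$. Replacing the other coefficients by their absolute values cannot decrease $f_1$, so we may take $\alpha\ge0$.

Fixing this $\alpha$ and varying $z$ gives a sphere $\Sigma=\{U(z)\}$ of stationary points. They share a value $\lambda_1\ge1$, and

$$\|U(z)-U(z')\|\ge c\|z-z'\|.\tag{9}$$

Stationarity reads $\lambda_1\alpha^{(i)}_{2j}=\mu\,\partial E/\partial\alpha^{(i)}_{2j}$. With $\beta_j=\min_{i\le3}\alpha_j^{(i)}$, it gives $\alpha_{2j}^{(i)}\le Cj^{-q}$ and $\beta_{2j}\ge cj^{-q}\beta_j^2$. Thus

$$\frac{\log(1/\beta_{2j})}{2j}\le\frac{\log(1/\beta_j)}j+\frac{C+q\log j}{2j}.$$

Summing over powers of two, we obtain

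$$\alpha_d^{(1)}\ge e^{-Cd},\qquad\sum_{i,j}j^2(\alpha_j^{(i)})^2\le C.\tag{10}$$

The Hessian eigenvalues of $f_1$ at $U(z)$ are within $O(\sqrt\mu)$ of those of $f_0$ at $V(z)$. For small $\mu$, all but $q-1$ of them are at most $-c$. The tangent space of $\Sigma$ lies in the kernel, so the Hessian is at most $-cI$ on the normal space. Taylor's formula, with the uniform derivative bounds from the proof of Property 2, now gives a constant $c_0>0$ such that

$$f_1(u)\le\lambda_1-c\operatorname{dist}(u,\Sigma)^2\quad\text{when }\operatorname{dist}(u,\Sigma)\le c_0.\tag{11}$$

*Step 3: the ridge.* Let $\chi_m$ be the Chebyshev polynomial defined by $\chi_m(\cos t)=\cos mt$. Put $m=d/2-1$, $L=m^{q-2}$, and $x_i=2\sqrt q\,z_i$ for $i<q$. Define

$$P(z)=\sigma x_1^2-\sum_{i=1}^{q-2}\big(x_{i+1}-\chi_m(x_i)\big)^2,\qquad0<\sigma\le e^{-C_*d}.$$

The constant $C_*$ is chosen last, so that every term $\Lambda\sqrt\sigma$ below is as small as required.

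Since $m$ is odd, $P$ is even. Its degree is at most $d$, and the absolute values of its coefficients sum to at most $\Lambda$. Multiplying its monomials by powers of $\|z\|^2$ gives $P(z)=\langle\mathcal G,z^{\otimes d}\rangle$ on the unit sphere, with $\|\mathcal G\|_F\le\Lambda$. Set

$$f_2(u)=\frac{\langle\mathcal G,u_d^{(1)}\rangle}{\alpha_d^{(1)}}\prod_{i>1}\frac{u_0^{(i)}}{\alpha_0^{(i)}},\qquad f=f_1+\sigma^2f_2.$$

Then $f_2(U(z))=P(z)$, and $\|f_2\|_F\le\Lambda$ by (10).

Start at a point $U(z)$ with $x_1=1/4$ and $x_{i+1}=\chi_m(x_i)$. Its value is $\lambda_0=\lambda_1+\sigma^3/16\ge1$. Absorbing $\mu E+\sigma^2f_2$ into $\mathcal S$ shows that (2) holds for small $\mu$.

*Step 4: the iterates stay near the ridge.* Let $U(z(n))$ be a point of $\Sigma$ nearest to $u(n)$, at distance $\Delta_n$. If $\Delta_n\le c_0$, then monotonicity and (11) give

$$\begin{aligned}\lambda_1+\sigma^3/16\le f(u(n))&\le\lambda_1-c\Delta_n^2+\sigma^2P(z(n))+\Lambda\sigma^2\Delta_n\\&\le\lambda_1-\tfrac c2\Delta_n^2+\sigma^2P(z(n))+\Lambda\sigma^4.\end{aligned}$$

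As $P\le4q\sigma$, it follows that

$$\Delta_n\le C\sigma^{3/2},\qquad P(z(n))\ge\sigma/25,\qquad f(u(n))\le\lambda_1+C\sigma^3.\tag{12}$$

The sweep for $f_1$ fixes $U(z(n))$, where all contractions have norm $\lambda_1\ge1$. Comparing its $k$ updates with those for $f$ gives

$$\|u(n+1)-U(z(n))\|\le C(\Delta_n+\Lambda\sigma^2)\le C\sigma^{3/2}\le c_0.$$

By induction, (12) holds for all $n$. From (4) and (9),

$$\sum_n\delta_n^2\le C\sigma^3,\qquad\|z(n+1)-z(n)\|\le C\sigma^{3/2}.\tag{13}$$

The bound $P\ge\sigma/25$ forces $|x_1|\ge1/5$ and $|x_{i+1}-\chi_m(x_i)|\le C\sqrt\sigma$ at each $z(n)$. By (13), $x_1$ remains positive. Let $n_*$ be the first index with $x_1>1/2$, or $\infty$ if there is none. For $n\le n_*$, the identity $\chi_m\circ\chi_l=\chi_{ml}$ gives

$$|x_i-\chi_{m^{i-1}}(x_1)|\le\Lambda\sqrt\sigma,\qquad1\le i<q.\tag{14}$$

In particular, $|z_q|\ge1/2$.

*Step 5: no step before $n_*$ is small.* Fix $n<n_*$ and write $z=z(n)$. Define $\dot x_1=1$ and $\dot x_{i+1}=\chi_m'(x_i)\dot x_i$. By (14) and the chain rule, $\dot x_i$ is within $\Lambda\sqrt\sigma$ of $\chi'_{m^{i-1}}(x_1)$. Since $|\chi_l'|\le2l$ on $[0,1/2]$, we get $\|\dot x\|\le CL$.

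As $|z_q|\ge1/2$, the vector $\dot x$ corresponds to a tangent vector $\dot z\perp z$ with $\|\dot z\|\le CL$. The derivative of $P$ along $\dot z$ is exactly $2\sigma x_1$.

The skew-symmetric matrix $\Omega=\dot zz^t-z\dot z^t$ satisfies $\Omega z=\dot z$ and $\|\Omega\|\le CL$. Its infinitesimal action on $\operatorname{Sym}^j$ has norm at most $j\|\Omega\|$. By (10) and (12), the curve $s\mapsto e^{s\Omega}u(n)$ in $M$ has initial speed at most $(C+d\Delta_n)\|\Omega\|\le CL$. The form $f_1$ is constant along this curve, so

$$\frac{d}{ds}f\big(e^{s\Omega}u(n)\big)\Big|_{s=0}\ge\sigma^2(2\sigma x_1-\Lambda\Delta_n)\ge\sigma^3/5.$$

Thus $\|R(u(n))\|\ge c\sigma^3/L$, and (4) gives a constant $c_1>0$ with

$$\delta_n\ge c_1\sigma^3/L\qquad\text{for all }n<n_*.\tag{15}$$

Together with (13), this shows that $n_*$ is finite.

*Step 6: the ridge is long.* For $q\ge3$, the polynomial $\chi_L$ has at least $cL$ successive extrema in $[1/4,1/2]$, with values alternating between $1$ and $-1$. Consider the first index at which $x_1$ reaches or passes each of them. By (13) and (14), the values of $x_{q-1}$ at these indices are alternately within $\Lambda\sqrt\sigma$ of $1$ and $-1$.

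By (9) and (12), consecutive iterates in this selection are at least $c$ apart. Hence $\sum_{n<n_*}\delta_n\ge cL$. For $q=2$, where $L=1$, the same bound follows by comparing $u(0)$ with $u(n_*)$. The Cauchy–Schwarz inequality and (13) give

$$n_*\ge cL^2/\sigma^3.$$

Finally, given a small $\epsilon$, let $d$ be the largest power of two not exceeding $\log(1/\epsilon)/(4C_*)$. Define $\sigma$ by $c_1\sigma^3/L=\epsilon$. Then $\sigma\le\epsilon^{1/4}\le e^{-C_*d}$, as required. By (15), $\delta_n\ge\epsilon$ for all $n<n_*$, and

$$n_*\ge cL/\epsilon\ge c\,\epsilon^{-1}\log^{q-2}(1/\epsilon).\qquad◇$$
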